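# Exact overlap threshold for the shape-independent optimality of $\mathsf E_8$ grid codes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the firing fields of a grid cell are disjoint, the densest sphere packing gives the largest Fisher information, whatever the radial shape of the fields. How much overlap does this principle survive? We study modules of independent Poisson neurons with uniformly distributed phases, and compare all periodic arrangements whose field centers are at least one unit apart.

For the hexagonal lattice in 2D and the close packings in 3D, the principle cannot be extended beyond the packing radius $1/2$. In 8D it can, and we find its exact range. The lattice $\mathsf E_8$ is optimal for every tuning shape of radius at most $R$ if and only if $R\le R_*=0.5730\ldots$, where $R_*$ solves an explicit trigonometric equation. The proof uses a family of auxiliary functions built from modular forms. It also shows that, for every $r\le1/\sqrt3$, balls of radius $r$ with centers at least one unit apart cover the largest fraction of $\mathbb R^8$ when centered on $\mathsf E_8$. This solves the soft-ball packing problem of Bezdek and Lángi in 8D over the whole range in which only pairs of balls can overlap.

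## Introduction

A grid cell fires at the nodes of a periodic pattern [1]. Mathis, Stemmler and Herz [2] showed that the Fisher information of a module of such cells is proportional to the packing density of the pattern, provided the firing fields do not overlap. They proposed that the same rule governs codes for abstract feature spaces, and singled out 8D, where the best lattice is 16 times denser than the cubic one. Viazovska has since proved that this lattice, $\mathsf E_8$, is the densest of all packings [3].

The rule of Ref. [2] is strong because it holds for every tuning shape. The numerical examples given there show that, once fields overlap, the ranking of lattices can depend on the shape. For Gaussian fields, Bétermin obtained asymptotic and numerical results and conjectured optimal lattices in 2D and 3D [4]. In geometry, Bezdek and Lángi asked how much space a packing can cover when its balls are slightly enlarged. They solved the planar case and gave upper bounds in higher dimensions [5].

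Known theorems on $\mathsf E_8$ do not settle the overlapping case. Universal optimality [6] concerns completely monotone potentials at fixed density. The penalty for overlap has compact support, so it is not completely monotone, and it must be traded against density. The stability theorem of Ref. [7] describes packings of nearly maximal density, whereas a competitor here could give up a quarter of the density and still hope to win by avoiding overlaps.

We determine exactly how far the rule extends in 8D. The proof uses the linear programming method [8, 9] and Viazovska's integral transform [3]. Our auxiliary functions are combinations of the two first-shell functions in the interpolation basis of Ref. [6]. The new step is to prove that these combinations are positive definite and lie below the overlap penalty, all the way to the radius at which $\mathsf E_8$ actually loses.

## Model

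### Periodic tuning curves

A *packing* is a finite union $P\subset\mathbb R^D$ of translates of a full-rank lattice, with distinct points at least one unit apart. We write $n(P)$ for its number of points per unit volume. Unless stated otherwise, $\mathsf E_8$ is scaled to minimal distance one, so that $n(\mathsf E_8)=16$. Each of its points has 240 neighbors at distance $1$ and no others closer than $\sqrt2$.

A *tuning shape of radius at most $R$* is a non-increasing $C^2$ function $\Omega:[0,\infty)\to[0,1]$ with $\Omega(0)=1$ that vanishes on $[R,\infty)$. As in Ref. [2], the nearest field center determines the response. A cell with phase $z$ emits a Poisson number of spikes with mean $\Omega(\operatorname{dist}(x-z,P))$ at position $x$. Cells fire independently, and their phases are uniformly distributed over a period.

### Resolution and Fisher information

Put $F=\Omega'^2/\Omega$, with $F=0$ where $\Omega=0$. The distance function has unit gradient almost everywhere. The trace of the Fisher information (FI) per neuron is therefore the spatial average of $F(\operatorname{dist}(x,P))$. By the coarea formula it equals

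$$J(P)=\int_0^R F(r)\,S_P(r)\,dr, \tag{1}$$

where $S_P(r)$ is the surface area per unit volume of the union of the balls of radius $r$ centered on $P$.

For $r\le1/2$, $S_P(r)$ is proportional to $n(P)$, which is the result of Ref. [2]. We define the *critical radius* of a densest packing as the supremum of all $R$ for which it maximizes $J$ among packings for every shape of radius at most $R$.

## Results

### Fisher information of overlapping fields

For a function $h$, let $\langle h\rangle_P$ be the average over $p\in P$ of $\sum_{p'\ne p}h(|p-p'|^2)$.

Let $r\le1/\sqrt3$. Each neighbor $p'$ cuts from the $r$-ball around $p$ the cap of points that are closer to $p'$. These caps are disjoint. Indeed, a point in two of them would give three centers whose squared mutual distances sum to less than $9r^2\le3$. Hence

$$S_P(r)=n(P)\,|\mathbb S^{D-1}|\,r^{D-1}\bigl(1-\langle w\rangle_P\bigr), \tag{2}$$

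where $w(t)$ is the fraction of the sphere cut off by a neighbor at squared distance $t$.

Dilating a packing by $\ell>1$ gives another packing, with

$$rS_{\ell P}(r)=(r/\ell)\,S_P(r/\ell).$$

This yields an obstruction to optimality.

**Dilation test.** *If $rS_P(r)$ is strictly decreasing on $[r_0,r_2]$, with $r_0<r_2$, then a dilate of $P$ beats $P$ for some shape of radius at most $r_2$.*

To see this, choose $r_1\in(r_0,r_2)$ and a shape that equals one on $[0,r_1]$ and vanishes beyond $r_2$. With $\ell=r_1/r_0$ we have $S_{\ell P}>S_P$ on the support of $F$.

### Two and three dimensions

For $1/2\le r\le1/\sqrt3$ define $\theta\in[0,\pi/6]$ by $\cos\theta=1/(2r)$. By Eq. (2), $rS_P(r)$ is proportional to $r^2(1-6\theta/\pi)$ for the hexagonal lattice. For the face-centered cubic lattice and all other close-packed stackings, it is proportional to $r^2(3-5r)$.

Both functions decrease strictly on this interval. All these packings thus have critical radius exactly $1/2$.

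### Optimal eight-dimensional grid cells

Let $\theta_*$ be the solution in $(0,\pi/6)$ of

$$768\int_0^{\theta}\sin^6\phi\,d\phi+96\sin^5\theta\cos\theta=\pi . \tag{3}$$

The left-hand side is increasing on this interval. Put $R_*=1/(2\cos\theta_*)=0.5730\ldots$

**Theorem 1.** *The critical radius of $\mathsf E_8$ is $R_*$. More precisely:*

*(a) For every packing $P\subset\mathbb R^8$ and every shape of radius at most $R_*$, we have $J(P)\le J(\mathsf E_8)$. Equality holds only if $P$ is congruent to $\mathsf E_8$.*

*(b) If $R>R_*$, no packing maximizes $J$ for all shapes of radius at most $R$.*

The proof rests on an inequality that limits how many near-contacts a packing can shed for a given loss of density. Put

$$W(v)=\Bigl(1-\frac{2v}{7}\Bigr)_+^{7/2}.$$

**Contact inequality.** *Let $P\subset\mathbb R^8$ be periodic, with minimal distance at least $\sqrt2$ and $\rho$ points per unit volume. For every $c\ge23/4$,*

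$$\bigl\langle\, t\mapsto W(c(t-2))\,\bigr\rangle_P\ \ge\ 240-120\,c\,(1-\rho). \tag{4}$$

This is proved in the Methods. Equality holds for $\sqrt2\,\mathsf E_8$, and slightly dilating that lattice shows that the coefficient $120c$ cannot be lowered.

*Proof of Theorem 1.* Multiply all lengths by $\sqrt2$, and let $\rho=n(P)/16$ be the new density. Then $\rho\le1$, and a periodic packing with $\rho=1$ is congruent to $\sqrt2\,\mathsf E_8$ [3, 8]. For (a) it suffices, by Eq. (1), to show that $\rho<1$ implies $S_P(r)<S_{\mathsf E_8}(r)$ for $0<r\le R_*$. This is clear for $r\le1/2$, so let $r>1/2$.

The rescaled balls have squared diameter $X=8r^2\in(2,8/3]$. The cap function vanishes for $t\ge X$. For $t<X$ it is

$$w(t)=C\int_t^X(X-\xi)^{\alpha}\xi^{-1/2}d\xi
=C(X-t)^{\alpha+1}\int_0^1\frac{v^\alpha\,dv}{\sqrt{X-v(X-t)}}, \tag{5}$$

with $\alpha=5/2$ and a constant $C=C(X)>0$. The last integral is decreasing and log-convex in $t$. So $w^{2/7}$ is a product of non-negative, non-increasing convex functions, and is convex. Its tangent at $t=2$ gives

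$$w(t)\ge w(2)\,W(c(t-2)),\qquad c=-w'(2)/w(2).$$

Put $\gamma=240\,w(2)$. If $c\ge23/4$, Eq. (4) yields

$$\rho\bigl(1-\langle w\rangle_P\bigr)\le(1-\gamma)-(1-\rho)\Bigl(1-\gamma-\frac{\rho\gamma c}{2}\Bigr). \tag{6}$$

For $\mathsf E_8$ the left-hand side is $1-\gamma$. Thus $\mathsf E_8$ beats every packing with $\rho<1$ as soon as

$$c\ge23/4\qquad\text{and}\qquad\gamma(1+c/2)\le1. \tag{7}$$

The area formula for a cap of angular radius $\theta$ gives

$$\gamma=\frac{768}{\pi}\int_0^\theta\sin^6\phi\,d\phi,\qquad \frac{\gamma c}{2}=\frac{96}{\pi}\sin^5\theta\cos\theta .$$

The second condition in Eq. (7) is therefore exactly $\theta\le\theta_*$.

For the first condition, write $s=\sin\theta$ and $\int_0^\theta\sin^6\phi\,d\phi=s^7\Sigma$, where

$$\Sigma=\int_0^1\frac{v^6\,dv}{\sqrt{1-s^2v^2}}=\frac17+\frac{s^2}{18}+\frac{3s^4}{88}+\frac{5s^6}{208}+\cdots .$$

Then $c=\cos\theta/(4s^2\Sigma)$, which decreases with $\theta$. At $s^2=0.239$, a geometric bound on the tail gives $0.158<\Sigma<0.1586$. At this angle the left side of Eq. (3) exceeds $3.147$, and $c>5.75$. Hence $\sin^2\theta_*<0.239$, and $c>23/4$ for all $\theta\le\theta_*$. This proves (a).

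Since $w$ depends only on $t/X$, we have $r\,d\gamma/dr=4c\gamma$, and so

$$\frac{d}{dr}\bigl[r^8(1-\gamma)\bigr]=8r^7\bigl[1-\gamma(1+c/2)\bigr]. \tag{8}$$

Thus $rS_{\mathsf E_8}(r)$ decreases strictly on $[R_*,1/\sqrt3]$. By the dilation test, $\mathsf E_8$ loses for some shape of radius at most $R$ whenever $R>R_*$. Every other packing loses for narrow shapes. This proves (b). ∎

The best possible FI for shapes of radius at most $R_*$ is therefore

$$J(\mathsf E_8)=\frac{16\pi^4}{3}\int_0^{R_*}F(r)\,r^7\bigl(1-\gamma(r)\bigr)\,dr,$$

where $\gamma(r)=0$ for $r\le1/2$ and $\gamma(R_*)\approx0.258$.

The symmetry group of $\mathsf E_8$ acts irreducibly, so its FI matrix $\mathbf J$ is a multiple of the identity. Every positive definite $8\times8$ matrix satisfies $\operatorname{tr}\mathbf J^{-1}\ge64/\operatorname{tr}\mathbf J$. In the same range of radii, $\mathsf E_8$ thus also minimizes the Cramér–Rao bound on the mean squared error.

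### Soft ball packings

**Theorem 2.** *Let $1/2\le r\le1/\sqrt3$ and $\cos\theta=1/(2r)$. A union of balls of radius $r$ in $\mathbb R^8$, with centers at least one unit apart, has upper density at most*

$$\frac{\pi^4}{384}(2r)^8\Bigl(1-\frac{6144}{7\pi}\int_0^\theta\sin^8\phi\,d\phi\Bigr).$$

*The centers need not be periodic. The bound is attained by $\mathsf E_8$.*

*Proof.* Repeating the contents of a suitable large cube, with a bounded gap between copies, approximates the upper density arbitrarily well. So we may assume periodicity. The case $r=1/2$ is Ref. [3].

For $r>1/2$ the covered fraction is $n(P)\operatorname{vol}(B_r)(1-\langle w\rangle_P)$, where $w$ is now the volume fraction of a cap. After rescaling, it is given by Eq. (5) with $\alpha=7/2$. The derivation of Eq. (6) is unchanged, so we only have to check Eq. (7).

Equation (5) gives $c\ge(\alpha+1)/(X-2)\ge27/4$. The fraction covered by $\mathsf E_8$ is proportional to $r^8(1-\gamma)$ and cannot decrease with $r$, so Eq. (8) gives $\gamma(1+c/2)\le1$. Evaluating this fraction gives the stated value. ∎

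In the notation of Ref. [5], this determines $\bar\delta_8(\lambda)$ for $0\le\lambda\le2/\sqrt3-1$.

## Discussion

The assumption of disjoint fields in Ref. [2] cannot be relaxed in 2D or 3D if the conclusion is to hold for all shapes. In 8D the fields may be about $14.6\%$ wider than the packing allows, and no wider. The difference comes from the geometry of caps. A small overlap $\epsilon$ removes a fraction of order $\epsilon^{(D-1)/2}$ of a field's rim, while avoiding the overlap by dilation costs a fraction of order $\epsilon$ of the density.

The extra range matters quantitatively. For fields of radius $R_*$, the $\mathsf E_8$ module carries at least $(2R_*)^8(1-\gamma(R_*))\approx2.2$ times the information of any arrangement in which the same fields are disjoint. Its advantage over the cubic lattice is a weighted average of $16(1-\gamma)/(1-\gamma/15)$, and stays above 12 throughout the range.

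Theorem 1 also identifies the first competitor. One might expect vacancies, shear or a different structure to pay off once a sizable part of each rim is lost. None of them does so before uniform dilation.

These results retain the minimal spacing and the nearest-center rule of Ref. [2], and they concern local resolution. They do not identify the best arrangement for a given shape wider than $R_*$. The critical radius of the Leech lattice is also left open.

## Methods

We prove Eq. (4) by constructing, for each $c\ge c_0:=23/4$, a radial Schwartz function $f$ on $\mathbb R^8$. Written as a function of the squared length, it will satisfy

$$\hat f\ge0,\qquad \hat f(0)=120c,\qquad f(0)=120c-240, \tag{9}$$

$$f(2+y)\le W(cy)\qquad(y\ge0). \tag{10}$$

Poisson summation gives $f(0)+\langle f\rangle_P\ge\rho\hat f(0)$ for every periodic $P$ when $\hat f\ge0$ [8, 9]. Equations (9) and (10) then imply Eq. (4).

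### Construction of the auxiliary function

For $\tau$ in the upper half-plane put $u=-i\pi\tau$ and $q=e^{-2u}$. We use the Eisenstein series $E_2,E_4,E_6$, the discriminant $\Delta$, the theta constants $\vartheta_j$, and $\lambda=\vartheta_2^4/\vartheta_3^4$. The logarithms of $\lambda$ and $1-\lambda$ are the holomorphic branches that are real on the imaginary axis.

We need the following form of Viazovska's construction [10, Propositions 2.1–2.4]. Let $\Psi$ be holomorphic and equal to $(a_1+b_1u)q^{-1}+a_0+b_0u$, up to an exponentially small error, as $\tau\to i\infty$. Suppose that $\varphi(\tau)=\tau^2\Psi(-1/\tau)$ decays exponentially there, and that for a sign $\varepsilon$,

$$\varphi(\tau+1)=\varepsilon\varphi(\tau),\qquad \Psi(\tau+1)-2\Psi(\tau)+\Psi(\tau-1)=2\varepsilon\varphi(\tau). \tag{11}$$

Then $\sin^2(\pi t/2)\int_0^\infty\Psi e^{-tu}du$, defined for $t>2$, continues analytically to $t\ge0$. With $t$ the squared length, it is a Schwartz function on $\mathbb R^8$ and a Fourier eigenfunction with eigenvalue $\varepsilon$. The first condition in Eq. (11) is an equivalent form of Eq. (2.10) of Ref. [10].

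*Eigenvalue $+1$.* Define

$$K=\frac{E_4E_6}{\Delta},\qquad U=\frac{(E_2E_4-E_6)^2}{36\Delta},\qquad V=\frac{5E_4^3+7E_6^2-12E_2E_4E_6}{72\Delta}.$$

Here $U=14400q+\cdots$ is Viazovska's form, and the numerator of $V=55440q+\cdots$ is an extremal quasimodular form [11]. The rule $E_2(-1/\tau)=\tau^2(E_2-6/u)$ gives

$$p_1:=u^2U(-1/\tau)=\frac{\bigl[E_4-\frac u6(E_2E_4-E_6)\bigr]^2}{\Delta},\qquad p_2:=u^2V(-1/\tau)=u^2V+uK .$$

Each is a quadratic polynomial in $\tau$ with 1-periodic coefficients, and its leading coefficient is the associated $\varphi$. So Eq. (11) holds with $\varepsilon=1$.

*Eigenvalue $-1$.* Define

$$h_1(\lambda)=\frac{2-\lambda}{\lambda^2}+1-2\lambda,\qquad h_0(\lambda)=1-\frac1\lambda+\frac2{1-\lambda},$$

$$m=\frac{128\,h_1(\lambda)}{\vartheta_3^4},\qquad \psi=-K\log\lambda+\frac{128\,h_0(\lambda)}{\vartheta_3^4}.$$

The form $m$ is from Ref. [3], and the use of $\log\lambda$ follows Refs. [6, 10]. In terms of $\lambda$,

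$$K=\frac{128(1+\lambda^3)(2-\lambda)(1-2\lambda)}{\vartheta_3^4\,\lambda^2(1-\lambda)^2}. \tag{12}$$

The associated functions $\varphi$ are

$$\varphi_m=-\frac{128\,h_1(1-\lambda)}{\vartheta_3^4},\qquad \varphi_\psi=-K\log(1-\lambda)-\frac{128\,h_0(1-\lambda)}{\vartheta_3^4}.$$

Both are $O(\lambda)$ as $\lambda\to0$, and so decay exponentially. Both $h_j$ satisfy

$$\frac{h(\lambda/(\lambda-1))}{1-\lambda}=h(\lambda)+h(1-\lambda).$$

Under $\tau\mapsto\tau\pm1$ we have $\lambda\mapsto\lambda/(\lambda-1)$, $\vartheta_3^4\mapsto(1-\lambda)\vartheta_3^4$ and $\log\lambda\mapsto\log\lambda-\log(1-\lambda)\pm i\pi$. Consequently

$$m(\tau\pm1)=m-\varphi_m,\qquad \psi(\tau\pm1)=\psi-\varphi_\psi\mp i\pi K .$$

These identities imply both parts of Eq. (11) with $\varepsilon=-1$.

*The combination.* Let $L=\log16$. Up to exponentially small errors as $u\to\infty$,

$$\begin{aligned}p_1&=q^{-1}-240u+504, & p_2&=u(q^{-1}-240),\\ m&=q^{-1}+144, & \psi&=(u-L)(q^{-1}-240)+372 .\end{aligned}$$

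Put

$$\Psi_+=p_2-cp_1,\qquad \Psi_-=\psi-(c-L)m,\qquad A=\Psi_++\Psi_-,\qquad B=\Psi_+-\Psi_- .$$

We obtain the Fourier pair

$$f(t)=\frac2{\pi^2}\sin^2\frac{\pi t}2\int_0^\infty Ae^{-tu}du,\qquad \hat f(t)=\frac2{\pi^2}\sin^2\frac{\pi t}2\int_0^\infty Be^{-tu}du .$$

The expansions above give

$$A=2(u-c)q^{-1}+240(c-2)u+O(1),\qquad B=240cu+O(1).$$

The first integral converges for $t>2$ and the second for $t>0$. The terms $240(c-2)u$ and $240cu$ produce double poles at $t=0$, which give the values of $f(0)$ and $\hat f(0)$ in Eq. (9). It remains to prove $B\ge0$ and Eq. (10).

### Estimates on the imaginary axis

From now on $u>0$. As in Romik's treatment of Viazovska's inequalities [12], we bound series with non-negative coefficients by their values at $\tau=i$. There $u=\pi$, $q=q_0=e^{-2\pi}$, and

$$E_2=\frac3\pi,\quad E_6=0,\quad \lambda=\frac12,\quad \vartheta_3^4=\frac{\pi}{\Gamma(3/4)^4}=1.3932039\ldots,\quad E_4=\frac34\vartheta_3^8,\quad \Delta=\frac{E_4^3}{1728}.$$

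The series $q/\Delta$ and $E_2E_4-E_6=720\sum n\sigma_3(n)q^n$ have non-negative coefficients. So does the numerator of $V$, which equals $\frac{19008}5\bigl(\sum n\sigma_9(n)q^n-\Delta\bigr)$. This follows from Deligne's bound $\sigma_0(n)n^{11/2}$ on the coefficients of $\Delta$. Since $U(i)=432/(\pi^2E_4(i))$ and $V(i)=120$, we find for $q\le q_0$

$$14400\le \frac Uq\le16101,\qquad 55440\le \frac Vq\le64260,\qquad 1+24q\le \frac q\Delta\le1+24q+331q^2. \tag{13}$$

**The range $u\le\pi$.** With $\zeta=e^{-\pi^2/u}$, we claim

$$p_1\ge14400u^2\zeta^2,\qquad m\ge1037u^2\zeta\ge p_1, \tag{14}$$

$$3.4\,p_1\le p_2\le4.47\,p_1,\qquad 0<\psi\le m/2. \tag{15}$$

The bounds involving $p_1$ and $p_2$ follow from Eq. (13) at $-1/\tau$, where the nome is $\zeta^2\le q_0$.

For $m$, use $h_1(1-\mu)=\mu(5-5\mu+2\mu^2)/(1-\mu)^2\ge5\mu/(1-\mu)$ with $\mu=\lambda(-1/\tau)$. This gives $m\ge640(u/\pi)^2\vartheta_2^4/(\vartheta_3\vartheta_4)^4$, with the theta constants taken at $-1/\tau$. There $\vartheta_2^4\ge16\zeta$. Moreover $\vartheta_3\vartheta_4\le1$ on the whole imaginary axis, because $\vartheta_3(\tau)\vartheta_4(\tau)=\vartheta_4(2\tau)^2$.

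For $\psi$, put $k=(1-\lambda)/(1+\lambda)\in(0,1/3]$ and $T=k^{-1}\operatorname{artanh}k-1\in[0,2k^2]$. Equation (12) gives

$$\frac\psi m=\frac{2k^2+30k^4-(1+3k^2)(1-9k^2)\,T}{2k^2(5+3k^2)}.$$

The numerator lies between $30k^4$ and $2k^2+30k^4\le k^2(5+3k^2)$, which proves the claim.

**The range $u\ge\pi$.** Here we claim

$$q^{-1}-264-146000q\le K\le q^{-1}-240-141437q, \tag{16}$$

$$q^{-1}+504-240u\le p_1\le q^{-1}-212, \tag{17}$$

$$m\ge q^{-1}+15,\qquad \psi\le(u-L)K+414. \tag{18}$$

The series $E_4E_6=1-264\sum\sigma_9(n)q^n$ vanishes at $q_0$. It is therefore non-negative in this range, and lies between $1-264q-146000q^2$ and $1-264q-135432q^2$. With Eq. (13) this gives Eq. (16), and also $K\ge0$.

Next, $p_1=(1-Y)^2/\Delta$ with $Y=120\sum\sigma_3(n)(nu-2)q^n$. The first term $Y_1=120(u-2)q$ satisfies $136q\le Y_1\le0.26$. The ratio $(Y-Y_1)/Y_1^2$ is positive and decreases termwise in $u$. At $u=\pi$, where $Y=1-E_4(i)/2$, it is less than $1/4$. Hence

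$$1-2Y_1+\tfrac12Y_1^2\le(1-Y)^2\le(1-136q)^2\le1-237q .$$

Multiplying by $1+24q\le q/\Delta\le1+25q$ and using $Y_1\ge96q$ gives Eq. (17).

Since $\lambda\le1/2$,

$$m\ge\frac{128(\vartheta_3^4+\vartheta_4^4)}{\vartheta_2^8}\ge q^{-1}(1+24q)(1-q)^8\ge q^{-1}+15 .$$

Finally, $\lambda/\sqrt{1-\lambda}=\vartheta_2^4/(\vartheta_3\vartheta_4)^2\ge16e^{-u}$, so $-\log\lambda\le u-L-\frac12\log(1-\lambda)$. Equation (15) at $-1/\tau$ shows that $\varphi_\psi<0$. Therefore

$$\psi-(u-L)K\le\frac{128}{\vartheta_3^4}\Bigl(h_0(\lambda)+\tfrac12h_0(1-\lambda)\Bigr)=192\bigl(\vartheta_3^{-4}+\vartheta_4^{-4}\bigr).$$

The last bracket is twice the even part of $\vartheta_4^{-4}$, a series in $e^{-u}$ with non-negative coefficients. The right-hand side is thus at most $576/\vartheta_3(i)^4<414$. This proves Eq. (18).

### Positivity of the Fourier transform

For $u\le\pi$, Eqs. (14) and (15) and $L+\frac12<3.28$ give

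$$B\ge(c-3.28)m-(c-3.4)p_1>0 .$$

For $u\ge\pi$ we have $u^2V\ge55440\pi^2q>146000Lq$. Equations (16)–(18) then give

$$B\ge u^2V+LK-414-cp_1+(c-L)m\ge212c-264L-414>0 .$$

So $\hat f\ge0$, and Eq. (9) is proved.

### Upper bound on the auxiliary function for $c=c_0$

Put $a=qA/2$ and $\kappa(y)=\bigl(\sin(\pi y/2)/(\pi y/2)\bigr)^2$. For $y>0$,

$$f(2+y)=\kappa(y)\,y^2\int_0^\infty a(u)e^{-yu}du .$$

On $(0,\pi]$, Eq. (15) gives $-2a\ge2.47\,qm+1.28\,qp_1$. The lower bounds for $qm$ and $qp_1$ from Eq. (14) are log-concave in $u$. Their values, rounded down, are:

| $u$ | $1.5$ | $2$ | $2.5$ | $\pi$ |
|---|---|---|---|---|
| $1037u^2\zeta q$ | 0.161 | 0.546 | 0.842 | 0.825 |
| $14400u^2\zeta^2q$ | 0.003 | 0.054 | 0.225 | 0.495 |

The mean of a log-concave function on an interval is at least the geometric mean of its endpoint values. Applying this on the three intervals gives

$$\int_0^\pi qm\,du>1.02,\qquad \int_0^\pi qp_1\,du>0.27. \tag{19}$$

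Thus $a\le0$ on $(0,\pi]$ and $\int_0^\pi a\,du<-1.4$.

On $[\pi,\infty)$ the function $(64260u-141437)uq$ is decreasing and less than $355$. Equations (13) and (16) therefore give $p_2\le u(q^{-1}-240)+355$. Combining this with Eqs. (16)–(18) yields

$$a(u)\le\bar a(u):=u-c_0+(450u-754)e^{-2u}.$$

It follows that $f(2+y)\le\kappa(y)\,y^2M(y)$, where

$$M(y)=-1.4e^{-\pi y}+\int_\pi^\infty\bar a(u)e^{-yu}du=\frac{1-c_0y}{y^2}+Q(y),$$

$$Q(y)=\int_0^\pi(c_0-u)e^{-yu}du-1.4e^{-\pi y}+e^{-(2+y)\pi}\Bigl(\frac{450\pi-754}{2+y}+\frac{450}{(2+y)^2}\Bigr).$$

The function $Q$ is convex for $y\ge0$. Its last term is the Laplace transform of a positive function, and the first two terms together are convex because $\int_0^\pi u^2(c_0-u)\,du>1.4\pi^2$.

We compare $Q$ with

$$\Lambda(y)=\frac{5c_0^2}{14}\Bigl(1-\frac{c_0y}7\Bigr)+\frac{\pi^2}{12}(1-c_0y)_+ ,$$

which is linear on each side of $y=4/23$. Direct evaluation gives:

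| $y$ | $0$ | $4/23$ | $2/5$ |
|---|---|---|---|
| upper bound on $Q$ | 12.56 | 10.09 | 7.84 |
| lower bound on $\Lambda$ | 12.63 | 10.12 | 7.92 |

By convexity, $Q<\Lambda$ on $[0,2/5]$.

For $0\le v<7/2$, Taylor's theorem gives $W(v)\ge1-v+\frac5{14}v^2(1-v/7)$, and convexity gives $W(v)\ge(1-v)_+$. Also $1/\kappa(y)\ge1+\pi^2y^2/12$ for $0<y<2$. Hence, for $0<y\le2/5$,

$$y^2M(y)\le1-c_0y+y^2\Lambda(y)\le W(c_0y)\Bigl(1+\frac{\pi^2y^2}{12}\Bigr)\le\frac{W(c_0y)}{\kappa(y)} .$$

This is Eq. (10) on that interval. The case $y=0$ follows by continuity.

For larger $y$, observe that $\bar a$ is convex on $[\pi,\infty)$ and negative at $\pi$. It changes sign exactly once, at some $u_1>\pi$, so $e^{yu_1}M(y)$ decreases in $y$. At $y=2/5$ we have $y^2M<1-2.3+0.16\cdot7.84<0$. Therefore $f(2+y)\le0$ for all $y\ge2/5$, and Eq. (10) holds for $c=c_0$.

### Extension to all $c\ge c_0$

The auxiliary function is affine in $c$:

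$$f_c(2+y)=f_{c_0}(2+y)-(c-c_0)\,y\,g(y),\qquad g(y)=\kappa(y)\,y\int_0^\infty\chi(u) e^{-yu}du,$$

where $\chi=q(p_1+m)/2\ge0$. Since $W$ is convex,

$$W(cy)\ge W(c_0y)-(c-c_0)\,y\,(1-2c_0y/7)_+^{5/2}.$$

As $g\ge0$, it suffices to prove $g(y)\ge(1-2c_0y/7)^{5/2}$ for $0<y<14/23$.

By Eq. (19), $\int_0^\pi\chi\,du>0.64$. By Eqs. (17) and (18), $\chi\ge1-(120u-259)e^{-2u}$ on $[\pi,\infty)$. The subtracted term is positive and has integral less than $0.17$. Thus

$$\int_0^\infty\chi(u) e^{-yu}du\ge e^{-\pi y}\Bigl(0.64-0.17+\frac1y\Bigr)\ge\frac{e^{-\pi y}}y .$$

For $0<y<14/23$ we have $\kappa(y)\ge1-\pi^2y^2/12\ge1-0.51y\ge e^{-0.9y}$. Since $\pi+0.9<5c_0/7$,

$$g(y)\ge e^{-5c_0y/7}\ge(1-2c_0y/7)^{5/2}.$$

This proves Eq. (10) for every $c\ge23/4$, and with it the contact inequality. ∎
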